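# Near-linear two-stage designs for threshold group testing without gap at every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing without gap, a pool is positive exactly when it holds at least $u$ defective items. We study zero-error identification of a defective set, of unknown size between $u$ and $d$, among $n$ items. For $u=1$, two stages are known to reach the order of the counting bound. For $u=2$, the two-stage design of Bui, Chee and Vu uses $O(d^2\log^2(n/d))$ tests. We prove that two stages and $O(d\log(2u)\log n)$ tests suffice for all $1\le u\le d\le n$, with an absolute implied constant. The design is obtained by the probabilistic method and is decoded in time polynomial in $n$. For $d\le n^{0.99}$, the number of tests is order-optimal when $u$ is bounded and is within a factor $O(\log 2u)$ of optimal for every $u$. In contrast, when $n\ge d^2$, a single stage needs $\Omega(d^{4/3})$ tests at every threshold.

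## I. Introduction

Group testing locates a few defective items among many by testing pools of items. In standard group testing (SGT), one defective item makes a pool positive. In the threshold group testing (TGT) model of Damaschke [1], taken here without gap, $u$ defective items are needed.

Tests are usually run in parallel batches called stages, and every additional stage costs time. For SGT the trade-off is well understood. One stage needs a number of tests roughly quadratic in $d$, whereas De Bonis, Gąsieniec and Vaccaro [2] showed that two stages need only $O(d\log(n/d))$. For TGT, Bui, Chee and Vu [3] gave a two-stage design for $u=2$, but its size is still quadratic in $d$. We show that two stages bring the number of tests down to nearly linear in $d$ at every threshold, including thresholds that grow with $d$.

### A. Problem definition

The integers $1\le u\le d\le n$ are known, and $n\ge3$. The defective set $P\subseteq[n]$ satisfies $u\le|P|\le d$ and is otherwise arbitrary. A test on $X\subseteq[n]$ is positive if $|X\cap P|\ge u$ and negative otherwise.

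A two-stage design consists of a fixed list of tests, followed by a second list that depends on the outcomes of the first. The outcomes must determine $P$ for every admissible $P$. We count tests in the worst case.

### B. Contributions

**Theorem 1.** *For all $1\le u\le d\le n$, there is a deterministic two-stage design for TGT without gap that identifies every $P$ with $u\le|P|\le d$ using $O(d\log(2u)\log n)$ tests. The implied constant is absolute. Given the design and its outcomes, $P$ can be computed in time polynomial in $n$.*

Any design, with any number of stages, needs $\log_2\binom nd\ge d\log_2(n/d)$ tests. So for $d\le n^{0.99}$, Theorem 1 is tight up to the factor $\log(2u)$. The next theorem shows that the number of stages cannot be reduced.

**Theorem 2.** *If $n\ge d^2$, every non-adaptive design that identifies all $P$ with $u\le|P|\le d$ has at least $\frac1{100}\max\{u^2,d^2/u\}\ge\frac1{100}d^{4/3}$ tests.*

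The pools in Theorem 1 are not explicit, and the constants are large. The decoder is polynomial in $n$, whereas those of [3] depend only polylogarithmically on $n$. Table I compares the numbers of tests.

| Scheme | Defectives | Threshold | Stages | Tests |
|---|---|---|---|---|
| Cheraghchi [4] | $\le d$ | fixed | 1 | $O(d^2\log d\log(n/d))$ |
| De Marco et al. [5] | $=d$ | $u\le d/2$ | 1 | $O(d^2u^{-1/2}\log(n/d))$ |
| De Bonis et al. [2] | $\le d$ | $1$ | 2 | $O(d\log(n/d))$ |
| Bui et al. [3] | $=d$ | $2$ | 2 | $O(d^2\log^2(n/d))$ |
| Damaschke [1] | $\le d$ | fixed | adaptive | $O(d\log n)$ |
| **Theorem 1** | $\le d$ | any | 2 | $O(d\log(2u)\log n)$ |

*Table I. Zero-error designs for TGT without gap.*

### C. Related work

Damaschke [1] reduced TGT to SGT by adding $u-1$ defective items to each pool. The designs in [3], [4], [6] do this without knowing such items, by combining every row of an SGT design with every row of a second matrix. Cheraghchi [4] notes that this also applies to the matrices used in two-stage SGT. The two sizes multiply, so the resulting bounds are at least quadratic in $d$.

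When a small error probability is allowed, Chan et al. [7] obtain $O(d\log n)$ tests in two stages for thresholds $o(d)$. Sharp constants for fixed thresholds and random defective sets are studied in [8], [9]. These results do not give one design that works for all $P$.

We borrow several ideas. Reading a count by sweeping a threshold appears in Tran, McMorrow and Scarlett [10], whose model lets the tester choose thresholds. Here the sweep has to be simulated. Decoding by linear programming and successive halving of the error come from one-bit compressed sensing [11], [12]. Lemmas 2 and 3 are versions of Maurey's empirical method and of the small-ball method [13].

## II. Preliminaries

### A. Notations

Put $L=\ln n$. An *instance* is a pair $(P,v)$ with $1\le v\le|P|$, where $v$ is the threshold. The *load* of a pool is $\ell(X)=|X\cap P|$, and its *deficit* is $\operatorname{def}(X)=v-\ell(X)$. For a vector $\mathbf h$, write $\mathbf h(X)=\sum_{x\in X}h_x$.

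A *mixed pool* is drawn by choosing $\xi$ uniformly from $[0,1]$ and then including each item independently with probability $\xi$. The size of its intersection with a fixed $k$-set is uniform on $\{0,\dots,k\}$.

The letter $c$ denotes a positive absolute constant that may change between occurrences. "W.h.p." means with probability at least $1-n^{-a}$, where the constant $a$ can be made as large as we wish by enlarging the constants in the number of tests. We use only polynomially many such events.

Besides the Chernoff, Hoeffding and Bernstein bounds, we use the following facts.

- **(F1)** A sum of independent indicators with mean at most $\mu$ reaches $8\mu$ with probability at most $e^{-8\mu}$.
- **(F2)** Of $M$ independent events, each of probability at most $p$, at least $\varepsilon M$ occur with probability at most $2^Mp^{\varepsilon M}$.
- **(F3)** If $\operatorname{Var}Y\ge\theta>0$ and $\mathbb E(Y-\mathbb EY)^4\le\kappa\theta^2$, then $\Pr[|Y-y|\ge\sqrt{\theta/2}]\ge1/(32\kappa)$ for every real $y$. This is the Paley–Zygmund inequality applied to $(Y-y)^2$.

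### B. Decoding by halving

The *consistency polytope* of a list of tests is the set of $\mathbf z\in[0,1]^n$ for which some real $v'\in[0,n]$ satisfies $\mathbf z(T)\ge v'$ on all positive tests and $\mathbf z(T)\le v'-1$ on all negative tests. It contains $\mathbf 1_P$.

**Definition 1.** A vector $\mathbf h\in[-1,1]^n$ is *$K$-bad* if $\|\mathbf h\|_1\le2K$ and at least $K/2$ of its entries have absolute value at least $1/2$.

**Lemma 1.** *Let $\Pi\subseteq[0,1]^n$ be a polytope containing $\mathbf 1_P$, and let $K_0\ge|P|$ be a power of two. Suppose that $\mathbf z-\mathbf 1_P$ is not $K$-bad whenever $\mathbf z\in\Pi$, $\mathbf z([n])\ge|P|$ and $K\in\{1,2,4,\dots,K_0\}$. Then $P$ can be found by solving $1+\log_2K_0$ linear programs over $\Pi$.*

*Proof.* Start with $\hat P=\emptyset$. For $K=K_0,K_0/2,\dots,1$, maximize $\mathbf z([n])$ over $\mathbf z\in\Pi$ with $\|\mathbf z-\mathbf 1_{\hat P}\|_1\le K$, and reset $\hat P=\{x:z_x\ge1/2\}$. If $|\hat P\triangle P|\le K$ before a step, then $\mathbf 1_P$ is feasible and $\|\mathbf z-\mathbf 1_P\|_1\le2K$. The hypothesis then gives $|\hat P\triangle P|<K/2$ after the step. ∎

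For an even integer $Q$, let $G_K$ be the set of $\mathbf g\in[-1,1]^n\cap(\mathbb Z/Q)^n$ with $\|\mathbf g\|_1\le8K$ and at least $K/2$ entries of absolute value at least $1/2$. Here $\mathbb Z/Q$ denotes the multiples of $1/Q$. We have $|G_K|\le(2n+1)^{8QK}$.

**Lemma 2.** *Let $\mathbf a_1,\dots,\mathbf a_M\in\{0,\pm1\}^n$, with each coordinate nonzero in at most $\Delta$ of them. The entries of any $K$-bad $\mathbf h$ can be rounded to adjacent multiples of $1/Q$ so that the resulting vector $\mathbf g$ lies in $G_K$ and*
$$\sum_i\langle\mathbf a_i,\mathbf g-\mathbf h\rangle^2\le 8\Delta K/Q,\qquad \big(\mathbf g([n])-\mathbf h([n])\big)^2\le8K/Q .$$

*Proof.* Round the entries independently and without bias. Entry $x$ has variance at most $|h_x|/Q$, and $\mathbb E\|\mathbf g\|_1=\|\mathbf h\|_1$. By Markov's inequality, each of the two displayed bounds and the bound $\|\mathbf g\|_1\le8K$ fails with probability at most $1/4$. Large entries stay large because $Q$ is even. ∎

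**Lemma 3.** *Let $\Gamma=2\cdot10^5$. There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $\mathbf a_1,\dots,\mathbf a_M\in\{0,\pm1\}^n$ be random vectors whose entries are symmetric and mutually independent. Let $\sigma>0$, $\nu=M\min\{1,\sigma\}$ and $\lambda=\max\{1,\sqrt\sigma\}$. Suppose that:*

1. *$\sum_i\Pr[a_{ix}\ne0]\le\Gamma M\sigma/K$ for every $x$;*
2. *for every set $F$ of $\lceil K/2\rceil$ items, at least $M/2$ indices $i$ satisfy $\sum_{x\in F}\Pr[a_{ix}\neq0]\ge\sigma/\Gamma$;*
3. *$\nu\ge C_1KL$.*

*Then w.h.p. every $K$-bad $\mathbf h$ satisfies $|\langle\mathbf a_i,\mathbf h\rangle|\ge c_1\lambda$ for at least $c_1\nu$ indices $i$.*

*Proof.* Fix $\mathbf g\in G_K$, a set $F$ of $\lceil K/2\rceil$ of its large entries, and an index $i$ as in condition 2. The number $j$ of nonzero entries of $\mathbf a_i$ in $F$ has mean $\mu\ge\sigma/\Gamma$. By the Paley–Zygmund inequality, $j\ge\max\{1,\mu/2\}$ with probability at least $\min\{1,\mu\}/8$.

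Given the support of $\mathbf a_i$, the product $\langle\mathbf a_i,\mathbf g\rangle$ is a Rademacher sum of variance at least $j/4$, and (F3) applies with $\kappa=3$. Hence $|\langle\mathbf a_i,\mathbf g\rangle|\ge2c_1\lambda$ with probability at least $8c_1\min\{1,\sigma\}$, for a constant $c_1$ independent of $Q$. So at least $2c_1\nu$ indices have this property, except with probability $e^{-c_1\nu/2}$. If $C_1$ is large in terms of $Q$, then w.h.p. this holds for all $\mathbf g\in G_K$.

By (F1) and conditions 1 and 3, w.h.p. Lemma 2 applies with $\Delta=8\Gamma M\sigma/K$. Round a $K$-bad $\mathbf h$ to $\mathbf g$. At most $64\Gamma\nu/(Qc_1^2)$ indices have $|\langle\mathbf a_i,\mathbf g-\mathbf h\rangle|>c_1\lambda$. This is at most $c_1\nu$ when $Q$ is a large constant. ∎

### C. Rulers and small instances

**Definition 2.** A family $\mathcal Z$ of sets is *$w$-dense for $S$* if every block of $w$ consecutive integers in $[0,|S|]$ contains $|Z\cap S|$ for some $Z\in\mathcal Z$.

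**Lemma 4.** *Let $W\subseteq[n]$, let $1\le w\le b$ be integers, and let $0<\varepsilon<1/2$. There is a random family of $O\big(\frac bw(1+\frac{\log(b/\varepsilon)}w)\big)$ subsets of $W$, called a $w$-ruler, that is $w$-dense for any fixed $S\subseteq W$ with $|S|\le b$ with probability at least $1-\varepsilon/8$.*

*Proof.* Give the items of $W$ independent uniform labels in $[0,1)$. Put $M=\lceil e^2b/w\rceil$, and for $0\le j\le M$ take the set of items with label below $j/M$. This chain hits the blocks containing $0$ or $|S|$.

It misses another block $[a,a+w-1]$ only if the $a$-th and $(a+w)$-th smallest labels of $S$ differ by less than $1/M$. This difference is distributed as the $w$-th smallest label, so the probability is at most $\binom{|S|}wM^{-w}\le e^{-w}$. Take the union of $\lceil\ln(8b/\varepsilon)/w\rceil$ independent chains. ∎

The next lemma is proved in the Appendix.

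**Lemma 5.** *Let $\beta=10^{-6}$. Mixed pools drawn from $U\subseteq[n]$ w.h.p. allow polynomial-time recovery of $S$, without knowledge of $\delta$, for all instances $(S,\delta)$ with $S\subseteq U$ and $|S|\le b$, in each of the following cases.*

*(a) There are $C_2b^2L$ pools, $b$ is sufficiently large, and $\min\{\delta,|S|-\delta\}\ge\beta b$.*

*(b) There are $C_2b^5L$ pools.*

*Here $C_2$ is a sufficiently large absolute constant.*

### D. Reduction to approximately known parameters

Let $\mathcal C(s,t)$ be the class of instances with
$$s\le|P|\le50s,\qquad t\le v\le50t,\qquad v\le0.52(|P|+1).$$
It has $n^{O(s)}$ members. Sections III and IV prove the following.

**Proposition 1.** *Let $1\le s\le n$ and $1\le t\le\min\{n,50s\}$. There is a two-stage design with polynomial-time decoding that identifies $P$ for every instance in $\mathcal C(s,t)$, without knowing $v$. It uses $O(sL)$ tests in the first stage and $O(sL\log2t)$ tests in the second.*

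**Lemma 6.** *Proposition 1 implies Theorem 1.*

*Proof.* The pool $[n]\setminus X$ is negative exactly when $\ell(X)\ge|P|+1-u$. So we can work either in the *direct* orientation, with $v=u$, or in the *complemented* orientation, with $v=|P|+1-u$.

A mixed pool is negative with probability $u/(|P|+1)$. By Hoeffding's inequality, $O(dL)$ mixed pools w.h.p. estimate this ratio within $0.02$ for all $P$. Choose the direct orientation if the estimate is at most $1/2$, and the complemented one otherwise. In both cases $v\le0.52(|P|+1)$ and $v\le2u$. In the complemented case, also $|P|\le2.1u$.

Next we estimate $|P|/v$. For $0\le j\le\lceil\log_24d\rceil$, put $d_j=\min\{d,8u2^j\}$ and test $O(d_jL)$ random pools of density $2^{-j}$ in both orientations. W.h.p., for every instance with at most $d_j$ defectives, the fraction of positive pools is within $0.02$ of its mean.

- If $|P|\le0.4v2^j$, this fraction is below $1/2$ by Markov's inequality.
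- If $|P|\ge4v2^j$, it is above $1/2$. Indeed, for a subset of $P$ of size $4v2^j\le d_j$, the mean is at least $5/9$ by Chebyshev's inequality.

The fraction equals $1$ at $j=0$. So the first $j$ at which it is below $1/2$ satisfies $2^j/5\le|P|/v\le4\cdot2^j$. These tests number $O(dL\log2u)$.

The instance now lies in a known class. It is $\mathcal C(\max\{1,u2^j/5\},u)$ in the direct orientation and $\mathcal C(u,\max\{1,u2^{-j-2}\})$ in the complemented one. Alongside the estimation tests, run the first stage of Proposition 1 for every such class with $s\le d$. The direct classes cost $O(dL)$ tests in total, and the complemented ones cost $O(uL\log2u)$. Run the second stage only for the selected class. ∎

## III. Two-stage design for large thresholds

We fix a small absolute constant $\varepsilon<\min\{10^{-5},c_1^2/128\}$, then $t_0$ large in terms of $\varepsilon$, and then $C$ large in terms of both. The constants $c$ do not depend on these choices. This section proves Proposition 1 for $t\ge t_0$. Put
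$$R=\sqrt t,\quad J=\lfloor\log_2(\varepsilon R)\rfloor,\quad \gamma=\frac{\varepsilon}{\sqrt R},\quad b=\Big\lceil\frac{2\cdot10^5R}{\varepsilon}\Big\rceil,\quad N=\Big\lceil\frac{CsL}R\Big\rceil .$$
For an instance in $\mathcal C(s,t)$, put $r=v2^{-J}$ and $\rho=v/|P|$. Then $R/\varepsilon\le r\le100R/\varepsilon$ and $\rho\le0.53$.

### A. Main idea

The first stage does not look for a pool with exactly $v-1$ defectives. It finds many *anchors*, which are pools with deficit of order $\sqrt v$, and one *source* $W$, whose load is of the same order. These estimates are certified by a short sequence of comparisons, each of which roughly halves a known load.

The source is light enough for the second stage to identify $S=P\cap W$ by a quadratic method. Adding a subset of $W$ to a pool therefore shifts its load by an amount that the decoder can compute afterwards. This lets the decoder read the deficits of the anchors and of random blends of two anchors. Blends expose large errors in a candidate solution, and anchors expose small ones.

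### B. Probes

A *scale* is a pair $(\alpha,\tau)$ such that

- $\alpha=1.1^i\,t/(50s)$ for an integer $i\ge0$, and $\alpha\le\min\{2/3,100t/s\}$;
- $\tau$ is a multiple of $\gamma\alpha/10$ in $[\alpha/2,\min\{\alpha,0.6\}]$.

There are $O(1)$ values of $\alpha$ and at most $n$ scales. At every scale, $t/(100s)\le\tau\le100t/s$.

A *probe* gives the items independent uniform labels in $[0,1)$. Let $X[a,y)$ be the set of items with labels in $[a,y)$. For a given $\alpha$, define
$$W_j=X[0,\alpha2^{-j}),\quad W_j'=W_{j-1}\setminus W_j,\quad q_j=4(J+1-j)^2,\quad \eta_j=\frac{\alpha2^{-j}}{4q_j}.$$
For $1\le j\le J$, cut $X[0,3\alpha/2)$ into *level-$j$ cells* using intervals of length $\eta_j$. Each of $W_j$ and $W_j'$ consists of $4q_j$ cells, which we group into $q_j$ *pieces* of four cells. A *level-$j$ filler* is a set $X[\alpha2^{1-j},y)$, where $y\in[\alpha2^{1-j},3\alpha/2]$ is a multiple of $\eta_j$.

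The probe *passes* at $(\alpha,\tau)$ if the following conditions hold.

- **(C1)** $W_0$ is positive, while $W_1$ and $W_1'$ are negative.
- **(C2)** For each $1\le j\le J$, each ordering $(Y,Y')$ of $W_j,W_j'$, and each piece $Y_0$ of $Y$, some level-$j$ filler $H$ makes $H\cup(Y\setminus Y_0)$ negative and $H\cup Y'$ positive.
- **(C3)** For some multiple $y$ of $\eta_J$ with $(1-\gamma)\tau\le y-\alpha/4\le\tau$, the set $A=X[\alpha/4,y)$ makes $A\cup W_J$ negative and $A\cup W_{J-1}$ positive.

The first such $A$ is the *anchor* of the probe. It lies between the sets
$$A^-=X[\alpha/4,\ \alpha/4+(1-\gamma)\tau)\quad\text{and}\quad A^+=X[\alpha/4,\ \alpha/4+\tau),$$
which do not depend on the instance.

We test all pools that could occur in (C1)–(C3), at all scales. This takes $O(\sum_j2^jq_j^2)=O(R)$ tests per probe.

**Lemma 7.** *If a probe passes, then $v2^{-j-1}\le\ell(W_j)\le v2^{2-j}$ for $0\le j\le J$, and $r/2\le\operatorname{def}(A)\le8r$.*

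*Proof.* By (C1), $v\le\ell(W_0)<2v$. Apply (C2) to the lightest piece of $Y$. Fillers are disjoint from $Y\cup Y'$, so $(1-1/q_j)\ell(Y)<\ell(Y')$ for both orderings. Therefore
$$1-1/q_j\le\frac{2\ell(W_j)}{\ell(W_{j-1})}\le(1-1/q_j)^{-1}.$$
Since $\sum_j1/q_j\le\pi^2/24<1/2$, multiplying these inequalities proves the first claim. The two outcomes in (C3) give $\ell(W_J)<\operatorname{def}(A)\le\ell(W_{J-1})$, which proves the second. ∎

**Lemma 8.** *Every instance in $\mathcal C(s,t)$ has a scale at which a probe fails with probability at most $e^{-c\varepsilon^2R}$.*

*Proof.* Choose a scale with $1.1\rho\le\alpha\le1.21\rho$ and $(1+\gamma/10)\rho\le\tau\le(1+\gamma/2)\rho$. Consider two events:

1. For all $j$, every level-$j$ cell has load within a factor $1\pm1/(4q_j)$ of its mean $\mu_j=\eta_j|P|$.
2. For every multiple $y\in[\alpha/4,3\alpha/2]$ of $\eta_J$, the load of $X[\alpha/4,y)$ is within $\gamma v/10$ of its mean.

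They impose $O(R)$ conditions. We have $\mu_j/q_j^2\ge r2^{J-j}/(4q_j^3)\ge cr$ and $\gamma^2v\ge\varepsilon^2R$. By the Chernoff bound, both events hold except with probability $e^{-c\varepsilon^2R}$. Assume that they do.

Unions of level-1 cells have loads within $1\%$ of their means. This gives (C1). It also shows that any union of level-1 cells of total length $\alpha$ is positive.

In (C2), the set $Y'$ is negative. Together with the largest filler it contains such a union and is positive. For the first filler $H$ that makes it positive, $\ell(H\cup Y')<v+2\mu_j$. Moreover,
$$\ell(Y')-\ell(Y\setminus Y_0)\ge(4q_j-1)\mu_j-(4q_j-3)\mu_j=2\mu_j .$$
Hence $H\cup(Y\setminus Y_0)$ is negative.

Similarly, take the first multiple $y$ of $\eta_J$ for which $A=X[\alpha/4,y)$ makes $A\cup W_{J-1}$ positive. Then $A\cup W_J$ is negative, because $\ell(W'_J)\ge2\mu_J$. As in Lemma 7, $0\le\operatorname{def}(A)\le8r\le\gamma v/10$. The second event now gives $(1-\gamma/5)\rho\le y-\alpha/4\le(1+\gamma/10)\rho$. This lies in the range required by (C3). ∎

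### C. Encoding: first stage

Test $N$ independent *units*, each consisting of two independent probes. At a given scale, a unit passes if both of its probes pass. The anchors of unit $i$ are then denoted by $A_i$ and $B_i$.

The *envelope* of unit $i$ is $V_i=A_i^+\cup B_i^+$, and its *fringe* is $(A_i^+\setminus A_i^-)\cup(B_i^+\setminus B_i^-)$. The unit is *crowded* for a set $S$ if $|V_i\cap S|>0.9|S|$.

Put $D=\tau N$, so that $D\ge CRL/100$. A set $I$ of units is *thin off $Y$* if $|I|\le\varepsilon N$ and every item outside $Y$ lies in $V_i$ for at most $16\varepsilon D$ units $i\in I$.

**Lemma 9.** *W.h.p., (P1) holds and (P2)–(P6) hold at every scale.*

- **(P1)** *Every instance in $\mathcal C(s,t)$ has a scale at which at most $\varepsilon N$ units fail.*
- **(P2)** *Every set of at most $\varepsilon N$ units is thin off some set of at most $1/(\varepsilon\tau)$ items.*
- **(P3)** *For every $S$ with $R\le|S|\le b$, the set of units crowded for $S$ is thin off $S$.*
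- **(P4)** *Every item lies in at most $16D$ envelopes and at most $16\gamma D$ fringes.*
- **(P5)** *For every power of two $K\le R/\tau$, the $N$ vectors $\mathbf 1_{A_i^+}-\mathbf 1_{B_i^+}$ satisfy the conclusion of Lemma 3 with $\sigma=K\tau$.*
- **(P6)** *Every $F$ with $|F|\ge R/(2\tau)$ satisfies $|F\cap(A_i^-\setminus B_i^+)|\ge\tau|F|/4$ for at least $3N/4$ units.*

*Proof.* (P1) By Lemma 8 and (F2), a fixed instance violates this with probability at most $2^Ne^{-c\varepsilon^3RN}$. Since $RN\ge CsL$, we may sum over all instances.

(P2) Fix the units and a set of $f=\lceil1/(\varepsilon\tau)\rceil$ items. The number of incidences between these items and these envelopes has mean at most $2\varepsilon Df$. By (F1), the total failure probability is at most $2^Nn^fe^{-16\varepsilon Df}$. This is small because $\varepsilon Df\ge N$ and $\varepsilon D$ is a large multiple of $L$.

(P3) An envelope has density at most $1-0.4^2=0.84$. So a unit is crowded with probability at most $e^{-cR}$, and more than $\varepsilon N$ units are crowded with probability at most $2^Ne^{-c\varepsilon RN}$. Otherwise, condition on the labels of $S$. By (F1), a given $x\notin S$ violates thinness with probability at most $e^{-16\varepsilon D}$. For large $C$, both bounds can be summed over the $n^{O(b)}$ choices of $S$ and $x$.

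(P4) This follows from (F1), since $\gamma D$ is a large multiple of $L$.

(P5) Each entry is nonzero with probability $2\tau(1-\tau)\in[0.8\tau,2\tau]$, which gives conditions 1 and 2 of Lemma 3. Since $K\le100s/R$, we have $\nu=\min\{N,KD\}\ge CKL/100$, which gives condition 3.

(P6) For one unit, the intersection has mean at least $0.39\tau|F|$ and is too small with probability at most $e^{-c\tau|F|}$. By (F2), sets of size $f$ contribute at most $n^f2^Ne^{-cDf}$ to the failure probability. This is small because $Df\ge NR/2$ and $D$ is a large multiple of $L$. ∎

Fix units satisfying Lemma 9. After seeing the outcomes, choose a scale at which at most $\varepsilon N$ units fail. Let $E$ be the set of items lying in more than $16\varepsilon D$ envelopes of failed units. By (P2), $|E|=O(s/t)$.

Choose one passing probe. Its set $W=W_{J-8}$ is the *source*. Its anchor, which is disjoint from $W$, is denoted by $A_*$. For every instance of $\mathcal C(s,t)$ consistent with the outcomes, Lemma 7 shows that $S=P\cap W$ satisfies
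$$128r\le|S|\le1024r\le b-1. \tag{1}$$

### D. Encoding: second stage

**Identification tests.** For $U=W$, and for $U=W\cup\{x\}$ with $x\in E$, test $(A_*\setminus U)\cup Z$ for the mixed pools $Z\subseteq U$ of Lemma 5(a).

The remaining tests come in layers. To *measure a pair $(X,X')$ with precision $w$*, draw a fresh $w$-ruler $\mathcal Z$ on $W$. Then test $(X\setminus W)\cup Z$ and $(X'\setminus W)\cup Z$ for all $Z\in\mathcal Z$.

**Fine layer.** For every passing unit, measure $(A_i,B_i)$ with precision $1$.

**Coarse layers.** There is one layer for each power of two $K$ with $R/\tau<K\le100s$. Put
$$k=K\tau\in(R,10^4t],\qquad p=\frac k{2\cdot10^4t},\qquad m=\Big\lceil\frac kR\Big\rceil,\qquad w=\Big\lceil\frac{c_1k}{2R}\Big\rceil.$$
Note that $p\le1/2$ and $w\le r/4$. A *blend* of unit $i$ is a random pool in which each item independently copies its membership in $B_i$ with probability $p$, and its membership in $A_i$ otherwise.

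For every passing unit, draw $m$ pairs of independent blends and measure them with precision $w$. The number $M$ of pairs in the layer satisfies $Nm/2\le M\le Nm$.

**Lemma 10.** *Fix the first-stage outcomes. W.h.p. the following hold for all consistent instances in $\mathcal C(s,t)$.*

- **(Q1)** *The units whose fine-layer ruler is not $1$-dense for $S$ form a set that is thin off $\emptyset$. In each coarse layer, at most $\varepsilon M$ rulers are not $w$-dense for $S$.*
- **(Q2)** *In each coarse layer, at most $\varepsilon M$ pairs contain a blend with deficit outside $[r/4,9r]$.*
- **(Q3)** *In coarse layer $K$, the $M$ vectors $\mathbf 1_X-\mathbf 1_{X'}$ satisfy the conclusion of Lemma 3 with $\sigma=(k/R)^2$.*

*Proof.* (Q1) Fix $S$ and an item. By Lemma 4, (P4) and (F1), each required bound fails with probability at most $e^{-\varepsilon D}$. There are $n^{O(b)}$ choices, and $\varepsilon D$ is a large multiple of $bL$.

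(Q2) Fix an instance. The deficit of a blend has mean in $[r/2,8r]$ and variance at most $2vp\le k$. By Bernstein's inequality, it leaves $[r/4,9r]$ with probability at most $2e^{-\Lambda}$, where
$$\Lambda=c\min\{t/(\varepsilon^2k),\,R/\varepsilon\}.$$
Since $k\le10^4t$, our choice of constants gives $\varepsilon\Lambda\ge10$. Since $M\ge Nk/(2R)$ and $k>R$, we also have $\varepsilon\Lambda M\ge cNR$. By (F2), the failure probability is at most $e^{-\varepsilon\Lambda M/2}\le e^{-cCsL}$. Sum over the instances.

(Q3) The entries are independent and symmetric. They vanish outside $A_i\triangle B_i$, and inside it they are nonzero with probability $2p(1-p)\in[p,2p]$. We check the three conditions of Lemma 3.

1. By (P4), the sum for any one item is at most $32Dmp\le64\tau pM\le M\sigma/K$.
2. By (P6), at least $N/2$ passing units have $|F\cap(A_i\triangle B_i)|\ge k/8$. For their pairs, the sum over $F$ is at least $pk/8\ge\sigma/\Gamma$.
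3. We have $\nu=M\ge DK/(2R)\ge CKL/200$. ∎

For each possible list of first-stage outcomes, fix a second stage satisfying Lemmas 5(a) and 10.

### E. Decoding

The identification tests for $U$ are tests on the instance $(P\cap U,\delta)$, where $\delta=\operatorname{def}(A_*\setminus U)\in[r/2,8r+1]$. By (1) and $r/2\ge\beta b$, Lemma 5(a) applies. We thus recover $P\cap(W\cup E)$.

Let $\Pi$ be the consistency polytope of the second stage, restricted to vectors that agree with $\mathbf 1_P$ on $W\cup E$. Apply Lemma 1 with the least power of two $K_0\ge50s$.

### F. Correctness

Let $\mathbf z\in\Pi$, with associated threshold $v'$, and put $\mathbf h=\mathbf z-\mathbf 1_P$. This vector vanishes on $W\cup E$. We must show that it is not $K$-bad for any power of two $K\le K_0$.

**Reading a pair.** Suppose that a measured pool $X$ has a ruler that is $w$-dense for $S$, and that
$$w\le\operatorname{def}(X\setminus W)\le|S|-w+1. \tag{2}$$
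Then one of its tests has load in $[v,v+w-1]$, and another has load in $[v-w,v-1]$. Both satisfy $\mathbf z(T)=\ell(T)+\mathbf h(X)$. Their two consistency constraints give $|\mathbf h(X)-(v'-v)|\le w-1$. If both pools of a pair satisfy (2) and their ruler is $w$-dense, it follows that
$$|\mathbf h(X)-\mathbf h(X')|\le2(w-1). \tag{3}$$

Condition (2) holds whenever the unit is not crowded and $\operatorname{def}(X)\in[r/4,9r]$. Indeed, in that case
$$\operatorname{def}(X\setminus W)=\operatorname{def}(X)+|X\cap S|\in[r/4,\ 9r+0.9|S|],$$
while $w\le r/4$ and $|S|\ge128r$.

**Large errors.** Suppose that $\mathbf h$ is $K$-bad with $k=K\tau>R$. By (Q3), at least $c_1M$ pairs of layer $K$ satisfy
$$|\mathbf h(X)-\mathbf h(X')|\ge c_1k/R>2(w-1).$$
By (P3), at most $2\varepsilon M$ pairs belong to crowded units. By (Q1) and (Q2), at most $2\varepsilon M$ further pairs can violate (3). This is a contradiction, since $4\varepsilon<c_1$.

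**Small errors.** Suppose that $\mathbf h$ is $K$-bad with $k=K\tau\le R$. Put $\nu=N\min\{1,k\}$ and $\lambda=\max\{1,\sqrt k\}$. By (P5), the set
$$I=\{i:|\mathbf h(A_i^+)-\mathbf h(B_i^+)|\ge c_1\lambda\}$$
has at least $c_1\nu$ members.

The failed units, the crowded units, and the units whose fine-layer ruler is not $1$-dense form three sets that are thin off $W\cup E$. Each $i\in I$ has $\sum_{x\in V_i}|h_x|\ge c_1$, while $\|\mathbf h\|_1\le2K$. So each thin set contains at most
$$\min\{\varepsilon N,\ 2K\cdot16\varepsilon D/c_1\}\le32\varepsilon\nu/c_1$$
members of $I$.

For every other $i\in I$, inequality (3) gives $\mathbf h(A_i)=\mathbf h(B_i)$. Hence the sum of $|h_x|$ over the fringe of unit $i$ is at least $c_1\lambda$. By (P4) and $\gamma\sqrt R=\varepsilon$, the number of such units is at most
$$\frac{2K\cdot16\gamma D}{c_1\lambda}=\frac{32\gamma Nk}{c_1\lambda}\le\frac{32\varepsilon\nu}{c_1}.$$
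Altogether $c_1\nu\le128\varepsilon\nu/c_1$, contrary to the choice of $\varepsilon$. By Lemma 1, the decoder returns $P$.

### G. Complexity

The first stage has $O(NR)=O(sL)$ tests. The identification tests number $O((1+|E|)b^2L)=O(sL)$. By Lemma 4, the fine layer has $O(Nb\log b)=O(sL\log t)$ tests.

In a coarse layer $M/w=O(N)$, so that layer has
$$O\Big(Nb\Big(1+\frac{R\log b}{k}\Big)\Big)$$
tests. The values of $k$ form a geometric progression in $(R,10^4t]$. The coarse layers therefore have $O(sL\log t)$ tests in total.

The decoder solves polynomially many linear programs of polynomial size. This proves Proposition 1 for $t\ge t_0$.

## IV. Two-stage design for bounded thresholds

Now let $t<t_0$, so that $v\le50t_0$. We can afford a source whose load is at least $v$. Every negative pool can then serve as an anchor, and no coarse layers are needed.

**Encoding and decoding.** Put $\tau=\varepsilon/(200s)$, $N=\lceil CsL\rceil$, $D=\tau N$ and $b=\lceil100t_0\rceil$. A unit now consists of two independent random pools $A_i,B_i$ of density $\tau$. Set $A_i^\pm=A_i$ and $B_i^\pm=B_i$, so the fringes are empty.

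The first stage tests $A_i$, $B_i$ and $V_i=A_i\cup B_i$. A unit passes if $A_i$ and $B_i$ are both negative. Define $E$ as before.

If some passing unit has a positive envelope, take that envelope as $W$. Then $v\le|S|\le2v-2$. Run the identification tests with $A_*=\emptyset$ and the pools of Lemma 5(b), run the fine layer, and decode as in Section III-E.

If there is no such unit, test the items of $E$ individually and return the positive ones.

**Correctness.** A unit fails with probability at most $2\tau|P|\le\varepsilon/2$. So w.h.p. at most $\varepsilon N$ units fail, for every instance. Since $D\ge\varepsilon CL/200$ and $b$ is a constant, the proofs of (P2), (P4) and (Q1) apply for large $C$. Property (P5) holds for all powers of two $K\le100s$, because now $K\tau\le1$ and $\nu=KD$. Also, w.h.p. every item lies in at least $D/2$ envelopes.

Suppose that $v\ge2$. With probability at least
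$$\binom{|P|}v\tau^v(1-\tau)^{2|P|}\ge\frac12\Big(\frac{\varepsilon}{200v}\Big)^v,$$
the pool $A_i$ has exactly $v-1$ defectives and $B_i$ has exactly one, which is not in $A_i$. This probability is bounded below in terms of $\varepsilon$ and $t_0$. So for large $C$, w.h.p. a source is found for every instance with $v\ge2$.

Every negative pool $X$ has $1\le\operatorname{def}(X\setminus W)\le v\le|S|$, which is (2) with $w=1$. The small-error argument of Section III-F therefore applies to every $K$, with no need to exclude crowded units.

If no source is found, then $v=1$. In this case every unit whose envelope contains a defective item fails. Since $D/2>16\varepsilon D$, we get $P\subseteq E$, and the individual tests identify $P$.

**Complexity.** We have $|E|=O(s)$, and rulers have constant size. Both stages therefore use $O(sL)$ tests. This completes the proofs of Proposition 1 and Theorem 1. ∎

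## V. Lower bound for non-adaptive designs

We prove Theorem 2. Let a valid design have $m$ tests. Clearly $m\ge1$.

**The bound $m>d^2/(16u)$ for $d\ge2u$.** Suppose otherwise. Choose a uniformly random set $P_0$ of $\lfloor d/2\rfloor$ items and a further random item $x$. Call a test $T$ *open* if $x\in T$ and $|T\cap P_0|<u$.

Conditioning on $P_0\cup\{x\}$ shows that each test is open with probability at most $2u/d$. So the expected number of open tests is at most $d/8$. The item $x$ lies in a test of size at most $u$ with probability at most $mu/n\le1/16$. Hence some choice has fewer than $d/2$ open tests, all of size greater than $u$.

For $P_1\subseteq[n]\setminus(P_0\cup\{x\})$, consider
$$\prod_{T\text{ open}}\big(|T\cap(P_0\cup P_1)|-(u-1)\big).$$
This is a polynomial of degree less than $d/2$ in the indicator vector of $P_1$. It is nonzero when $P_1$ contains every available item. Its multilinear form is therefore nonzero, and it does not vanish on the support of a minimal monomial. So it is nonzero at some $P_1$ with $|P_1|<d/2$.

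No test containing $x$ then has exactly $u-1$ items of $P_0\cup P_1$. The admissible sets $P_0\cup P_1$ and $P_0\cup P_1\cup\{x\}$ give the same outcomes, a contradiction.

**The bound $m>u^2/100$ for $u\ge2$.** This is the classical quadratic bound for SGT, applied to complements. Suppose it fails, and call the complement of a test a *hole*. A set of size $u$ makes a test positive exactly when it misses the hole.

Choose a random set $P_0$ of $\lfloor u/2\rfloor$ items and two further items $x,x'$. A given hole meets $\{x,x'\}$ and misses $P_0$ with probability at most $4/u$. One of $x,x'$ lies in a hole of size at most $2$ with probability at most $4m/n\le1/25$. Hence some choice has fewer than $u/2$ holes that meet $\{x,x'\}$ and miss $P_0$, all of size at least $3$.

Add to $P_0$ an item other than $x,x'$ from each of these holes. Pad the result, avoiding $x$ and $x'$, to a set $P_2$ of size $u-1$. Then $P_2\cup\{x\}$ and $P_2\cup\{x'\}$ give the same outcomes, a contradiction.

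Finally, if $d<2u$, then $d^2/u<4u\le\max\{u^2,16\}$. The two bounds and $m\ge1$ thus give $m\ge\max\{u^2,d^2/u\}/100$ in all cases. Since $u^2(d^2/u)^2=d^4$, the maximum is at least $d^{4/3}$. ∎

## VI. Conclusion

For zero-error TGT without gap, with between $u$ and $d$ defectives, two stages need only $O(d\log(2u)\log n)$ tests. One stage needs $\Omega(d^{4/3})$ tests when $n\ge d^2$. We do not know whether the factor $\log(2u)$ is necessary for two stages. It also remains open whether a comparable number of tests can be achieved with explicit pools, or with decoding time polynomial in $d$ and $\log n$.

## Appendix: Proof of Lemma 5

Write $k=|S|$, and let $M$ be the number of pools.

**Part (b).** Let $f(Z)\in\{0,1\}$ be the outcome of a mixed pool $Z$ with density $\xi$. The score $(\mathbf 1[x\in Z]-\xi)f(Z)$ has mean zero if $x\notin S$. If $x\in S$, its mean is
$$\int_0^1\binom{k-1}{\delta-1}\xi^\delta(1-\xi)^{k-\delta+1}\,d\xi=\frac{\delta(k+1-\delta)}{k(k+1)(k+2)}\ge\frac1{6b^2}.$$
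Return the items whose average score exceeds $1/(12b^2)$. Hoeffding's inequality and a union bound over the $n^{O(b)}$ triples $(S,\delta,x)$ prove the claim.

**Part (a).** We apply Lemma 1 to the consistency polytope on $U$, with $b\le K_0<2b$. Call a pool *critical* if $|Z\cap S|\in\{\delta-1,\delta\}$. This has probability $2/(k+1)\le1/(\beta b)$. By (F1), w.h.p. every instance has at most $\Delta=8M/(\beta b)$ critical pools.

*Claim.* There is an absolute $c_2>0$ such that the following holds for every even $Q\ge256$, every $1\le K\le2b$ and every real $a$. Let $\mathbf g\in G_K$ be nonpositive on $S$ and nonnegative off $S$, with $\mathbf g(U)\ge-\sqrt{8K/Q}$. Then a mixed pool $Z$ is, with probability at least $c_2/b$, a *witness* of one of two kinds:

- $|Z\cap S|=\delta$ and $\mathbf g(Z)\le a-c_2\sqrt K$;
- $|Z\cap S|=\delta-1$ and $\mathbf g(Z)\ge a+c_2\sqrt K$.

*Proof of the claim.* Let $I=[\delta/k-k^{-1/2},\,\delta/k+k^{-1/2}]$. For large $b$, this interval lies in $[\beta/2,1-\beta/2]$. By Stirling's formula, for each $\xi\in I$, both critical values of $|Z\cap S|$ have probability at least $c/\sqrt k$.

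Let $T$ be a uniform $(\delta-1)$-subset of $S$. Given $\xi$ and $|Z\cap S|=\delta-1$, the variable $\mathbf g(Z)$ is distributed as $Y=\mathbf g(T)+\mathbf g(Z\setminus S)$. Given $\xi$ and $|Z\cap S|=\delta$, it is stochastically at most $Y$, because $\mathbf g\le0$ on $S$. So the probability of a witness is at least
$$\frac ck\Pr\big[|Y-a|\ge c_2\sqrt K\big],$$
where $\xi$ is now uniform on $I$.

Put $H=\mathbf g(U\setminus S)$ and $\bar g=\mathbf g(S)/k$. Then $Y$ is the sum of the three uncorrelated terms $\mathbf g(T)$, $\xi H$ and $\mathbf g(Z\setminus S)-\xi H$. Their variances are at least
$$c\sum_{x\in S}(g_x-\bar g)^2,\qquad \frac{H^2}{3k},\qquad c\sum_{x\notin S}g_x^2,$$
respectively. The assumption on $\mathbf g(U)$ gives $k\bar g^2\le2H^2/k+16K/Q$. Since $\|\mathbf g\|_2^2\ge K/8$, we get
$$\operatorname{Var}Y\ge c\big(\|\mathbf g\|_2^2-16K/Q\big)\ge cK/16 .$$

We next bound the fourth central moments. A sum of independent centered terms in $[-1,1]$ with total variance $\theta$ has fourth moment at most $3\theta^2+\theta$. As $\|\mathbf g\|_2^2\le8K$, this gives $O(K^2)$ for the third term. It gives the same bound for the first term, because expectations of convex functions of a sample sum are no larger without replacement than with replacement [14, Theorem 4]. The second term has fourth central moment at most $H^4/k^2=O(K^2)$, since $H\le8K$ and $K\le k/\beta$. Now (F3) proves the claim.

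Fix a large even constant $Q$. There are $n^{O(Qb)}$ choices of $S,\delta,K,\mathbf g$ and of a multiple $a$ of $1/Q$ in $[-n,n]$. If $C_2$ is large, then w.h.p. each choice has at least $c_2M/(2b)$ witnesses.

Suppose that $\mathbf z$ is consistent, with threshold $\delta'$, that $\mathbf z(U)\ge k$, and that $\mathbf h=\mathbf z-\mathbf 1_S$ is $K$-bad. Positive critical pools satisfy $\mathbf h(Z)\ge\delta'-\delta$, and negative critical pools satisfy $\mathbf h(Z)\le\delta'-\delta$.

Round $\mathbf h$ to $\mathbf g$ by Lemma 2, applied to the indicator vectors of the critical pools. Then $\mathbf g$ meets the hypotheses of the claim. Let $a$ be the multiple of $1/Q$ nearest to $\delta'-\delta$. Every witness has
$$|\mathbf g(Z)-\mathbf h(Z)|\ge c_2\sqrt K-1/Q\ge c_2\sqrt K/2 .$$
By Lemma 2, at most $32\Delta/(Qc_2^2)$ critical pools have this property. For large $Q$, that is fewer than $c_2M/(2b)$, a contradiction. So Lemma 1 recovers $S$. ∎
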